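# A short proof of the central limit theorem for kernel estimators of Sobol' indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Veiga, Gamboa, Klein, Lagnoux and Prieur stated a central limit theorem for two mirror-type kernel estimators of $\mathbb E[\mathbb E[Y|X]^2]$, computed from one i.i.d. sample. We give a short proof that uses only Taylor's formula, Hoeffding's inequality and an orthogonality relation. For the first estimator we obtain the full theorem, without its Vapnik–Chervonenkis and fourth-moment assumptions. For the second, the statement as printed is false. The same proof establishes it under one additional condition, which we show to be necessary.

## 1 Introduction

Let $Y=G(V_1,\dots,V_p)$ be the real output of a model with random inputs, and let $X$ collect $d$ of these inputs. The share of the variance of $Y$ explained by $X$ is the closed Sobol' index [16]
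$$
S^X=\frac{T-\mathbb E[Y]^2}{\operatorname{Var}(Y)},\qquad T=\mathbb E\big[\mathbb E[Y|X]^2\big].
$$
Only $T$ is difficult to estimate.

Pick-Freeze estimators reach the rate $\sqrt n$ in every dimension, but they need a special design of experiments [10]. With an ordinary i.i.d. sample one turns to local averaging. Nearest neighbors give a central limit theorem whose bias is known to be negligible for $d\le3$ [7]. Doksum and Samarov [8] handle every $d$ with leave-one-out high-order kernels, at the price of trimming $T$ near the boundary. Da Veiga, Gamboa, Klein, Lagnoux and Prieur [5] replace the trimming by the mirror corrections of [3] and [14]. Their main result, [5, Theorem 4.1], asserts that the two resulting estimators are asymptotically normal with the efficient variance.

We give a shorter proof, based on two observations. First, the kernel denominators are only needed at the $n$ sample points, and only up to a constant factor, so a union bound controls them. Second, once the inputs are fixed, each fitted value is a linear function of the *other* outputs. As is classical in the theory of cross-validation [13, 1], the cross term of the error is then controlled by the mean squared error of the fit. A single bias–variance computation remains. No empirical process theory, expansion of a ratio or U-statistic is needed.

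This proves part (i) of [5, Theorem 4.1] in full, under weaker assumptions. Part (ii) cannot be proved as printed: when $d\ge3$, it fails for a linear model with uniform inputs, for every admissible kernel and bandwidth. We prove it in exactly the cases where it is true.

Sections 2 and 3 give the assumptions, the estimators and three elementary lemmas. Section 4 states the theorem, Section 5 compares our proof with earlier ones, and Section 6 presents the counterexample. All proofs are in Appendix A.

## 2 Setting

### 2.1 Model and purpose

We observe independent copies $(X_i,Y_i)_{1\le i\le n}$ of a pair $(X,Y)$, where $X$ takes values in $Q=[0,1]^d$ and $Y$ is square integrable. Write
$$
m(x)=\mathbb E[Y|X=x],\qquad \sigma^2(x)=\operatorname{Var}(Y|X=x),\qquad \varepsilon_i=Y_i-m(X_i).
$$
The target is $T=\mathbb E[m(X)^2]$.

### 2.2 Notation and assumptions

Fix $\alpha>d/2$, and let $\ell$ be the largest integer strictly smaller than $\alpha$. On a closed cube, $\mathcal C^\alpha$ denotes the $\ell$ times continuously differentiable functions whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder. This class is stable under products. We assume the following.

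- **(A1)** $X$ has a density $f$ on $Q$.
- **(A2)** $f\ge c$ on $Q$, for some $c>0$.
- **(A3)** $\sigma^2\le s^2$ on $Q$, for some $s<\infty$.
- **(A4)** $f\in\mathcal C^\alpha(Q)$.
- **(A5)** $m\in\mathcal C^\alpha(Q)$.
- **(A6)** $K(v)=\prod_{r=1}^dk(v_r)$, where $k$ is bounded, vanishes outside $[0,1]$, and satisfies $\int k=1$ and $\int t^jk(t)\,dt=0$ for $1\le j\le\ell$.
- **(A7)** The bandwidth is $h=n^{-\gamma}$, with $1/(4\alpha)<\gamma<1/(2d)$.

In particular, $f$ and $m$ are bounded and $g:=fm$ belongs to $\mathcal C^\alpha(Q)$.

Call $\phi\in\mathcal C^\alpha(Q)$ *flat* if its derivatives of orders $1,\dots,\ell$ vanish on $\partial Q$. By Leibniz's rule, a product of flat functions is flat. For the second estimator, (A4) and (A6) are replaced by:

- **(A′4)** $f\in\mathcal C^\alpha(Q)$ and $f$ is flat.
- **(A′6)** As (A6), with $[-1,1]$ in place of $[0,1]$.

These assumptions all follow from those of [5, Theorem 4.1]. That theorem also requires $\mathbb E[Y^4]<\infty$ and a Vapnik–Chervonenkis (VC) condition on the kernel, which we do not use.

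Throughout, $n$ is large enough that $h\le1/2$. The letter $C$ stands for positive constants that do not depend on $n$, on the index $i$, or on points of $Q$.

## 3 Estimation procedure and preliminary results

Both estimators are built from a weight function $L(x,z)$ on $Q\times Q$, which depends on $h$. Set
$$
D_i=\frac1{n-1}\sum_{j\ne i}L(X_i,X_j),\qquad
m_{n,i}=\frac1{(n-1)D_i}\sum_{j\ne i}L(X_i,X_j)Y_j,
$$
with $m_{n,i}=0$ if $D_i=0$. The estimator and its oracle version are
$$
T_n=\frac1n\sum_{i=1}^n(2Y_i-m_{n,i})\,m_{n,i},\qquad
T_n^*=\frac1n\sum_{i=1}^n\big(2Y_i-m(X_i)\big)m(X_i).\tag{1}
$$
We write $L\phi(x)=\int_QL(x,z)\phi(z)\,dz$ and measure the smoothing bias by
$$
b=Lg-m\,Lf=(Lg-g)-m\,(Lf-f),\qquad B_n=\mathbb E[b(X)^2].\tag{2}
$$
Both weight functions will satisfy
$$
|L(x,z)|\le Ch^{-d},\qquad\int_Q|L(x,z)|\,dz\le C.\tag{3}
$$

The first lemma is where leaving one observation out pays off.

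**Lemma 3.1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent centered variables with variances $\sigma_i^2\le s^2$. Let $\Delta_i=a_i+\sum_{j\ne i}w_{ij}\varepsilon_j$, where $a_i$ and $w_{ij}$ are arbitrary real numbers. Then*
$$
\mathbb E\Big[\Big(\sum_i\varepsilon_i\Delta_i\Big)^2\Big]\le2s^2\sum_i\mathbb E[\Delta_i^2].
$$

### 3.1 The estimator with a mirrored kernel

Following [3, 5], let $A_x$ be the diagonal matrix whose $r$-th entry is $1$ if $x_r\le1/2$ and $-1$ otherwise. The estimator $\widehat T_n$ is $T_n$ with the weight function
$$
\widehat L(x,z)=h^{-d}K\big(A_x(z-x)/h\big).
$$

**Lemma 3.2.** *Under (A6), $\widehat L$ satisfies (3). For each $\phi\in\mathcal C^\alpha(Q)$, we have $\|\widehat L\phi-\phi\|_\infty\le Ch^\alpha$.*

### 3.2 The estimator with mirrored data

Following [14, 5], for $a\in\{-1,0,1\}^d$ let $M^a(z)$ have $r$-th coordinate $-z_r$, $z_r$ or $2-z_r$, according as $a_r=-1$, $0$ or $1$. The estimator $\widetilde T_n$ is $T_n$ with the weight function
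$$
\widetilde L(x,z)=h^{-d}\sum_{a\in\{-1,0,1\}^d}K\big((M^a(z)-x)/h\big).
$$

**Lemma 3.3.** *Under (A′6), $\widetilde L$ satisfies (3). For each $\phi\in\mathcal C^\alpha(Q)$ and all $x\in Q$,*
$$
|\widetilde L\phi(x)-\phi(x)|\le
\begin{cases}
Ch^\alpha&\text{if $\phi$ is flat or }x\in[h,1-h]^d,\\
Ch^{\min(\alpha,1)}&\text{in all cases.}
\end{cases}
$$

The three lemmas are proved in Appendix A.1.

## 4 Central limit theorems

**Theorem 4.1 (Central limit theorem).**

*(i) Under (A1)–(A7), we have $\widehat T_n=T_n^*+o_{\mathbb P}(n^{-1/2})$ and*
$$
\sqrt n\,\big(\widehat T_n-T\big)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\Big(0,\operatorname{Var}\big((2Y-m(X))\,m(X)\big)\Big).\tag{4}
$$

*(ii) Replace (A4) and (A6) by (A′4) and (A′6), and define $B_n$ with $L=\widetilde L$. Then both conclusions hold for $\widetilde T_n$, provided that*
$$
\sqrt n\,B_n\to0.\tag{B}
$$
*Condition (B) holds on the whole range (A7) if $g$ is flat, and in particular if $m$ is flat. It holds with no further condition on $m$ if $\gamma>1/6$.*

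Part (ii) is printed in [5] without condition (B). The text there announces stronger assumptions on both $f$ and $g$, but the assumption that follows concerns $f$ only. If flatness of $g$ was intended, Theorem 4.1(ii) contains the intended statement. In any case, (B) cannot be weakened.

**Proposition 4.2 (Necessity of (B)).** *Assume (A1)–(A3), (A′4), (A5), (A′6) and (A7). If (4) holds for $\widetilde T_n$, then (B) holds. If $\sqrt nB_n\to\infty$, then $\sqrt n(\widetilde T_n-T)\to-\infty$ in probability.*

The theorem is proved in Appendix A.2. The proposition, which is not needed for the theorem, is proved in Appendix A.3.

**Remark 4.3.** In [5, Proposition 4.2 and Corollary 4.3], asymptotic efficiency and the central limit theorem for $S^X$ are deduced from the expansion $T_n=T_n^*+o_{\mathbb P}(n^{-1/2})$, which Theorem 4.1 supplies. The condition $\mathbb E[Y^4]<\infty$ is only needed at that stage, for the empirical variance of $Y$.

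## 5 Comparison with existing proofs

**The original proof.** The proof in [5] is modelled on that of [8, Theorem 2.1]. We keep from it the decomposition (8) below, the Taylor bound on the bias, and the device of conditioning on the inputs. It relies on six lemmas and two corollaries, and it contains three stages that we avoid.

1. It bounds the kernel estimators of $f$ and $g$ uniformly over $Q$, through a concentration inequality for VC classes [12], and then derives integrated bounds. We use Hoeffding's inequality at $n$ points and the variance of an average.
2. It expands the ratio $m_{n,i}$ around the true density and estimates the remainder. We leave the denominators in place, since they are constants given the inputs.
3. It computes the second moment of a U-statistic from a fourfold sum. We use Lemma 3.1, in which the kernel plays no role.

**Cross-fitting and stability.** Dette and Han [6, Theorem 2.4] obtain an efficient estimator of $S^X$ by cross-fitting with a fixed number of folds. That is a different estimator, and the rate of the regression fit is a hypothesis there. The results of [2, 4] allow leave-one-out fitting or reuse of the sample, under moment conditions on the stability of the fit. To apply them here one would have to prove both a rate and a stability bound, for a ratio whose denominator has signed weights. Our argument needs only the rate.

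**Cross-validation of linear smoothers.** The quantity $\frac1n\sum_iY_i^2-T_n$ is the leave-one-out cross-validation score. Li [13] and Andrews [1] compare the cross term of such scores with the risk, using moment bounds for linear and quadratic forms due to Whittle [17]. Lemma 3.1 is the elementary second-moment case of that idea, and we do not claim it as new. Our contribution is to reduce Theorem 4.1 to it, and to determine when part (ii) holds.

## 6 An analytical test case

Reflecting a function with nonzero slope at the boundary creates a kink. The resulting bias of order $h$ is well known in density estimation [15, 11]. Here it occurs on a strip of width $h$, so it contributes a term of order $h^3$ to $B_n$, whatever the order of the kernel.

**Proposition 6.1.** *Let $V$ be uniform on $[0,1]^{d+1}$, let $X=(V_1,\dots,V_d)$, and let $Y=V_1+V_{d+1}-1/2$. Let $\alpha>1$ and assume (A′6) and (A7). Then, for $L=\widetilde L$,*
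$$
B_n=\lambda h^3,
$$
*where $\lambda>0$ depends only on $k$. Hence (4) holds for $\widetilde T_n$ if and only if $\gamma>1/6$. If $d\ge3$, then $\sqrt n(\widetilde T_n-T)\to-\infty$ in probability for every $\gamma$ allowed by (A7).*

In this model $f\equiv1$, $m(x)=x_1$ and $Y$ is bounded, and the kernel is arbitrary. The proposition therefore contradicts [5, Theorem 4.1(ii)] as printed. For instance, take $d=3$, $\alpha=2$, $\gamma=1/7$ and $k=\frac12\mathbf 1_{[-1,1]}$. Then $\sqrt nB_n=n^{1/14}/10$.

The step of [5] that fails is Lemma A.2, whose proof identifies the reflection of $m$ with a smooth extension of $m$. The estimator $\widehat T_n$ is not affected.

## Appendix A. Proof of the results

Besides Taylor's formula and the i.i.d. central limit theorem, we use Hoeffding's inequality [9]: if $\overline U$ is the average of $N$ i.i.d. variables bounded in absolute value by $M$, then for all $t>0$,
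$$
\mathbb P\big(|\overline U-\mathbb E\overline U|>t\big)\le2\exp\big(-Nt^2/(2M^2)\big).
$$

### A.1 Proof of the preliminary results

*Proof of Lemma 3.1.* We have
$$
\sum_i\varepsilon_i\Delta_i=\sum_ia_i\varepsilon_i+\sum_{i<j}(w_{ij}+w_{ji})\,\varepsilon_i\varepsilon_j.
$$
The variables $\varepsilon_i$ and $\varepsilon_i\varepsilon_j$ ($i<j$) are pairwise orthogonal in $L^2$. Since $(u+v)^2\le2u^2+2v^2$, the second moment is
$$
\sum_ia_i^2\sigma_i^2+\sum_{i<j}(w_{ij}+w_{ji})^2\sigma_i^2\sigma_j^2
\le2s^2\sum_i\Big(a_i^2+\sum_{j\ne i}w_{ij}^2\sigma_j^2\Big)=2s^2\sum_i\mathbb E[\Delta_i^2].\qquad\square
$$

*Proof of Lemma 3.2.* Since $h\le1/2$, we have $x+hA_xv\in Q$ for all $v\in[0,1]^d$. The substitution $z=x+hA_xv$ and the boundedness of $K$ give (3) and
$$
\widehat L\phi(x)=\int K(v)\,\phi(x+hA_xv)\,dv.
$$
By Taylor's formula, $\phi(x+hA_xv)=\phi(x)+P(v)+O(h^\alpha)$ uniformly in $x$ and $v$, where $P=P_{x,h}$ is a polynomial of degree at most $\ell$ with no constant term. By (A6), $\int K=1$ and $\int KP=0$. $\square$

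*Proof of Lemma 3.3.* The isometries $M^a$ send $Q$ onto the $3^d$ unit cubes that tile $Q^*=[-1,2]^d$. Their inverses combine into the folding map $\rho:Q^*\to Q$, which is 1-Lipschitz and fixes $Q$ pointwise. Substituting $M^a(z)=x+hv$ in each term gives (3) and
$$
\widetilde L\phi(x)=\int K(v)\,\phi\big(\rho(x+hv)\big)\,dv.\tag{5}
$$
The second bound follows, because $\phi\circ\rho$ is Hölder of order $\min(\alpha,1)$.

The first bound follows from the Taylor argument of Lemma 3.2 whenever $\phi\circ\rho$ is of class $\mathcal C^\alpha$ on $x+[-h,h]^d$, with a uniform constant. If $x\in[h,1-h]^d$, this holds because $\phi\circ\rho=\phi$ there.

Now let $\phi$ be flat. On each unit cube, $\partial^\beta(\phi\circ\rho)=\pm(\partial^\beta\phi)\circ\rho$, and for $1\le|\beta|\le\ell$ this vanishes on the faces. The pieces therefore join into an $\ell$ times continuously differentiable function on $Q^*$. Any segment in $Q^*$ splits into at most $2d+1$ segments, each inside one unit cube. Hence $\phi\circ\rho\in\mathcal C^\alpha(Q^*)$. $\square$

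### A.2 Proof of Theorem 4.1

Let $L=\widehat L$ in case (i) and $L=\widetilde L$ in case (ii). In both cases, Lemmas 3.2 and 3.3 give (3) and $\|Lf-f\|_\infty\le Ch^\alpha$.

**The bias.** In case (i), and in case (ii) with $g$ flat, the same lemmas and (2) give $B_n\le Ch^{2\alpha}$. So (B) holds, because $\gamma>1/(4\alpha)$.

In case (ii) with general $g$, the set $Q\setminus[h,1-h]^d$ has volume at most $2dh$, so Lemma 3.3 gives $B_n\le C(h^{2\alpha}+h^3)$. So (B) holds if $\gamma>1/6$.

It remains to derive the conclusions from (B).

**The denominators.** Let
$$
\Omega_n=\big\{|D_i-f(X_i)|\le c/2\ \text{ for all }i\le n\big\}.
$$
This event depends only on $X_1,\dots,X_n$, and on it every $D_i$ is at least $c/2$. Given $X_i$, the variable $D_i$ is an average of $n-1$ i.i.d. terms bounded by $Ch^{-d}$. Their mean $Lf(X_i)$ is within $c/4$ of $f(X_i)$ for large $n$. Since $\gamma<1/(2d)$, Hoeffding's inequality and a union bound give
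$$
\mathbb P(\Omega_n^c)\le2n\exp\big(-n^{1-2d\gamma}/C\big)\to0.
$$

**The numerators.** Put $\Delta_i=\mathbf 1_{\Omega_n}\,(m_{n,i}-m(X_i))$. On $\Omega_n$ we have $\Delta_i=N_i/D_i$, where
$$
N_i=\frac1{n-1}\sum_{j\ne i}L(X_i,X_j)\big(Y_j-m(X_i)\big).
$$
Given $X_i=x$, the terms of this average are i.i.d. with mean $b(x)$. By (3), their second moment is
$$
\int_QL(x,z)^2\big[\sigma^2(z)+(m(z)-m(x))^2\big]f(z)\,dz\le Ch^{-d}.
$$
Therefore
$$
\mathbb E\big[(N_i-b(X_i))^2\big]\le\frac C{nh^d}=o(n^{-1/2}),\tag{6}
$$
and
$$
\mathbb E[\Delta_i^2]\le\frac4{c^2}\,\mathbb E[N_i^2]\le C\Big(B_n+\frac1{nh^d}\Big)=:r_n.\tag{7}
$$

**Conclusion.** Apply the identity $(2y-u)u=y^2-(y-u)^2$ to both sums in (1). On $\Omega_n$, this gives
$$
T_n-T_n^*=\frac2n\sum_i\varepsilon_i\Delta_i-\frac1n\sum_i\Delta_i^2=:I_1-I_2.\tag{8}
$$
Given $X_1,\dots,X_n$, the $\varepsilon_i$ are independent and centered, with variances at most $s^2$. The $\Delta_i$ then have the form required in Lemma 3.1: on $\Omega_n$ take
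$$
w_{ij}=\frac{L(X_i,X_j)}{(n-1)D_i},\qquad a_i=\sum_{j\ne i}w_{ij}\,m(X_j)-m(X_i),
$$
and off $\Omega_n$ take all coefficients equal to zero. Applying the lemma conditionally, then taking expectations and using (7), we get
$$
\mathbb E[I_1^2]\le\frac{8s^2r_n}n,\qquad\mathbb E[I_2]\le r_n.\tag{9}
$$
Under (B), $r_n=o(n^{-1/2})$. Since $I_2\ge0$ and $\mathbb P(\Omega_n)\to1$, it follows that $T_n=T_n^*+o_{\mathbb P}(n^{-1/2})$.

Finally, $T_n^*$ is an average of i.i.d. copies of $(2Y-m(X))m(X)$. This variable has mean $T$, and it has finite variance because $m$ is bounded. The central limit theorem and Slutsky's lemma give (4). $\square$

### A.3 Proof of the remaining results

*Proof of Proposition 4.2.* The bound on $\mathbb P(\Omega_n^c)$ and relations (6)–(9) did not use (B). By Lemma 3.3, $\|b\|_\infty\to0$. Hence $r_n\to0$, and $I_1=o_{\mathbb P}(n^{-1/2})$ by (9).

On $\Omega_n$ we have $0<D_i\le F:=\|f\|_\infty+c/2$. The inequality $u^2\ge v^2/2-(u-v)^2$ then gives
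$$
F^2I_2\ge\frac1{2n}\sum_ib(X_i)^2-\frac1n\sum_i\big(N_i-b(X_i)\big)^2.
$$
The first term on the right has mean $B_n/2$ and variance at most $\|b\|_\infty^4/n=o(1/n)$. The second is $o_{\mathbb P}(n^{-1/2})$ by (6). So (8) yields
$$
\sqrt n\,(\widetilde T_n-T)\le Z_n-\frac{\sqrt n\,B_n}{2F^2},\qquad Z_n=\sqrt n\,(T_n^*-T)+o_{\mathbb P}(1).
$$
Here $Z_n$ converges in law to the centered, possibly degenerate, Gaussian variable $Z$ of (4). This proves the second assertion.

If (B) fails, there is $\delta>0$ such that $\sqrt nB_n/(2F^2)\ge2\delta$ along a subsequence. Along it,
$$
\mathbb P\big(\sqrt n(\widetilde T_n-T)\le-\delta\big)\ge\mathbb P(Z_n\le\delta)\to\mathbb P(Z\le\delta)>\tfrac12.
$$
Under (4), the left side would tend to $\mathbb P(Z\le-\delta)<\frac12$. So (4) fails. $\square$

*Proof of Proposition 6.1.* Here $f\equiv1$ and $g(x)=m(x)=x_1$. By (5), $\widetilde Lf\equiv1$ and
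$$
b(x)=\int k(v)\,\rho_1(x_1+hv)\,dv-x_1,
$$
where the one-dimensional folding map satisfies $\rho_1(y)=|y|$ on $[-1,1]$ and $\rho_1(y)=1-|1-y|$ on $[0,2]$. Put
$$
q(u)=\int k(v)\,|v-u|\,dv-|u|.
$$
For $t\in[0,1]$, we get $b(x)=h\,q(-t)$ if $x_1=ht$, and $b(x)=-h\,q(t)$ if $x_1=1-ht$. For $h\le x_1\le1-h$, we get $b(x)=h\int vk(v)\,dv=0$, since $\ell\ge1$. Thus
$$
B_n=\lambda h^3,\qquad\lambda=\int_{-1}^1q(u)^2\,du.
$$
The map $u\mapsto\int k(v)|v-u|\,dv$ is differentiable at $0$, whereas $|u|$ is not. So the continuous function $q$ does not vanish identically on $[-1,1]$, and $\lambda>0$. For $k=\frac12\mathbf 1_{[-1,1]}$, one finds $q(u)=(1-|u|)^2/2$ on $[-1,1]$ and $\lambda=1/10$.

We conclude that $\sqrt nB_n=\lambda n^{1/2-3\gamma}$. The remaining claims follow from Theorem 4.1(ii) and Proposition 4.2, since (A7) forces $\gamma<1/6$ when $d\ge3$. $\square$
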